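# A Short Convergence Proof for Learning TSDL Languages from Positive Structural Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Sempere and Nagaraja that their algorithm identifies the Terminal and Structural Distinguishable Linear (TSDL) languages in the limit from skeletons. The characteristic set is obtained from a finite covering sample by one round of subtree exchanges. The statement needs a correction: the original definition compares the terminals of whole languages, whereas the original proof compares the terminals of single words. Under the first reading the theorem fails for a language of four words. We prove it under the second reading, and we show that this covers every set of target skeletons that the algorithm recovers. Finally, we show that a different learner identifies the class given by the first reading.

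**Keywords:** Grammatical inference, linear languages, skeletons, identification in the limit, characteristic sets.

## 1 Introduction

The linear languages cannot be identified in the limit from positive strings [Go67], so work on learning them restricts the grammars or enriches the data. Angluin [An82] learned the reversible regular languages by merging states, and Sakakibara [Sa92] extended her method to context-free grammars presented by their *skeletons*, that is, by derivation trees without internal labels. Takada [Ta88] used control sets to reduce the learning of even linear languages to the regular case. Radhakrishnan and Nagaraja [RN87, RN88] let the set of terminals below a node decide which nodes are merged. Sempere and Nagaraja [SN98] carried this idea over to linear skeletons. Their main theorem states that the resulting algorithm identifies every TSDL language in the limit.

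Two later lines of work contain the closest convergence proofs, both for other algorithms. Fernau [Fe03, Fe07] extended Angluin's theory to function distinguishable string and tree languages, by way of their characterizations by automata. Clark and Eyraud [CE07], Yoshinaka [Yo08, Yo15] and Kuriyama [Ku26] treat substitutable languages by proving two inclusions separately. In [Ku26], for example, the target grammar is refined by types from a finite semigroup, a canonical word and a canonical context are chosen for each typed symbol, and the hypothesis is shown to simulate the typed derivations.

In this paper we prove the theorem directly for the algorithm of [SN98]. We take from the second line of work the division into two inclusions, the use of types, and the rule of keeping a hypothesis until it fails. Exchanging subtrees is also a familiar step there and in [An82, Sa92]. The simplification is to close an arbitrary covering sample under one round of such exchanges. Two of its nodes of equal type are then linked through a single intermediate node, and each inclusion follows by renaming the nodes of a tree. No canonical automaton, syntactic congruence, minimal derivation or choice of representatives is needed.

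The theorem cannot be proved with the definition exactly as printed in [SN98], because it is then false (Example 1). We establish the following instead.

- The theorem holds under the condition that the original proof uses (Theorem 1).
- This condition covers every set of target skeletons on which the algorithm succeeds (Proposition 1).
- The class as printed is also identifiable in the limit, by another algorithm (Theorem 2).

Sections 2 and 3 fix the notation and the two readings of the definition. Section 4 describes the algorithm, and Section 4.1 contains the whole convergence proof. Section 5 proves the two complementary results, and Section 6 concludes. No proof relies on a cited result.

## 2 Basic definitions and notation

We fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty word. As in [SN98], a grammar $G=(N,\Sigma,P,S)$ has productions of the forms $A\to aB$, $A\to Ba$ and $A\to a$. We assume that every auxiliary symbol occurs in some derivation of a word of $L(G)$.

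It is convenient to write skeletons as words, in the manner of control sets [Ta88]. Let $\Gamma=\{a_\ell,a_r : a\in\Sigma\}$. We write the production $A\to aB$ as $A\to a_\ell B$, and $A\to Ba$ as $A\to a_rB$. Derivations are written in this notation, and $\gamma$ always denotes a letter of $\Gamma$.

**Definition 1.** *A skeleton is a word in $\Gamma^*\Sigma$. Its result is given by*
$$res(a)=a,\qquad res(a_\ell s)=a\cdot res(s),\qquad res(a_rs)=res(s)\cdot a,$$
*and $ter(s)$ is the set of letters of $res(s)$. We write $Sk(A)$ for the set of skeletons derived from $A$, and $Sk(G)$ for $Sk(S)$.*

Thus $L(G)=res(Sk(G))$. Note that $ter(s)=ter(s')$ implies $ter(\gamma s)=ter(\gamma s')$.

**Definition 2.** *A node of a set $K$ of skeletons is a pair $(c,s)$, where $c\in\Gamma^*$, $s$ is a skeleton and $cs\in K$. Its context is $c$ and its frontier is $res(s)$. It is a root if $c=\lambda$. The parent of $(c\gamma,s)$ is $(c,\gamma s)$.*

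The context carries exactly the information of the pair $(headstr,tailstr)$ of [SN98].

Whenever the nodes of $K$ are given names, we can *read off* productions. We read $X\to\gamma Y$ if a node $(c\gamma,s)$ is named $Y$ and its parent is named $X$. We read $X\to a$ if a node $(c,a)$ is named $X$.

**Definition 3.** *A text for $G$ is an infinite sequence whose set of terms is $Sk(G)$. The set of its first $i$ terms is denoted by $K_i$. A learner identifies $G$ in the limit if, on every text for $G$, its outputs are eventually equal to one grammar $H$ with $Sk(H)=Sk(G)$, and hence with $L(H)=L(G)$.*

## 3 Two definitions of TSDL languages

**Definition 4.** *A grammar is strongly backward deterministic if each word of $\Sigma^*$ is the result of at most one derivation tree, where trees rooted at any auxiliary symbol are counted.*

In such a grammar, every node of $Sk(G)$ has a well-defined *label*, namely the only symbol that derives its frontier.

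A TSDL grammar is a strongly backward deterministic grammar in which $B$ and $C$ are distinguished by their terminals whenever $A\to\gamma B$ and $A\to\gamma C$ are productions with $B\neq C$. This can be read for unions or word by word:

- **(U)** $\ \bigcup_{s\in Sk(B)}ter(s)\neq\bigcup_{s'\in Sk(C)}ter(s')$;
- **(W)** $\ ter(s)\neq ter(s')$ for all $s\in Sk(B)$ and $s'\in Sk(C)$.

**Definition 5.** *A strongly backward deterministic grammar is U-TSDL, or W-TSDL, if all such pairs of productions satisfy (U), or (W), respectively.*

Definition 9 of [SN98] states (U). The proof of Lemma 2 there uses (W), when it infers $ter(w)\neq ter(w')$ for two individual derived words.

The conditions coincide if the grammar is *terminal complete*, meaning that $ter$ is constant on each $Sk(A)$. A requirement of this kind belongs to the earlier notion of terminal distinguishability [RN87]. We do not assume it.

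## 4 Inference method

The algorithm of [SN98] takes a finite nonempty set $K$ of skeletons. In our notation it is as follows.

1. Compute the least equivalence relation $\equiv$ on the nodes of $K$ such that $(c,s)\equiv(c',s')$ in each of these cases:
   - **(R1)** $res(s)=res(s')$;
   - **(R2)** $c=c'$ and $ter(s)=ter(s')$;
   - **(R3)** $c=c'=\lambda$.
2. Name each node by its class and read off the productions. Output this grammar $H(K)$, with the class of the roots as its axiom.

Rules (R1) and (R2) are Definition 10 of [SN98], and (R3) is step 4 of their method. By construction, $K\subseteq Sk(H(K))$.

*Example 1 (failure under (U)).* Consider the grammar
$$S\to a\mid aB\mid aC,\qquad B\to b,\qquad C\to bB\mid e.$$
The symbols $S,B,C$ derive the disjoint sets $\{a,ab,abb,ae\}$, $\{b\}$ and $\{bb,e\}$, with one tree for each word. Since $\{b\}\neq\{b,e\}$, the grammar is U-TSDL. Once all four skeletons have been presented, (R2) and (R1) give
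$$(a_\ell,\ b_\ell b)\ \equiv\ (a_\ell,\ b)\ \equiv\ (a_\ell b_\ell,\ b).$$
The first node is the parent of the third. So the output has a production $X\to bX$ and generates an infinite language. No further data can correct it.

Choosing other skeletons for the four words does not help. If the skeleton of $ab$ or of $abb$ begins with $b_r$, then (R1) merges its second node with a root, which gives $S\to Sb$. Otherwise both begin with $a_\ell$, and the chain above applies, possibly with $b_r$ in place of $b_\ell$.

### 4.1 Convergence and identification in the limit

We first show that under (W) the output never generates too much.

**Lemma 1.** *If $G$ is W-TSDL and $K\subseteq Sk(G)$ is finite and nonempty, then $Sk(H(K))\subseteq Sk(G)$.*

*Proof.* We claim that equivalent nodes have equal labels. For (R1) this is strong backward determinism, and for (R3) both labels are $S$. For (R2), use induction on the length of the common context, the empty context being covered by (R3). If $(c\gamma,s)$ and $(c\gamma,s')$ satisfy (R2), so do their parents, which therefore share a label $A$. The labels $B,C$ of the two nodes then occur in productions $A\to\gamma B$ and $A\to\gamma C$. Since $ter(s)=ter(s')$, condition (W) gives $B=C$.

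Replacing each class by its label thus sends the axiom and the productions of $H(K)$ to the axiom and to productions of $G$. It turns every derivation tree of $H(K)$ into one of $G$ with the same skeleton. □

Next we construct the characteristic set.

**Lemma 2.** *If $G$ is strongly backward deterministic, there is a finite $F\subseteq Sk(G)$ such that $Sk(G)\subseteq Sk(H(K))$ for every finite $K\supseteq F$.*

*Proof.* Name each node $(c,s)$ of $Sk(G)$ by its *type*, the pair formed by its label and $ter(s)$. Only finitely many typed productions can be read off, so all of them can be read from some finite $F_0\subseteq Sk(G)$. In particular, every type occurs in $F_0$. Put
$$F=\{\,cs' : (c,s)\text{ and }(c',s')\text{ are nodes of }F_0\text{ with the same label}\,\}.$$
Then $F$ is finite and $F_0\subseteq F\subseteq Sk(G)$.

Let $K\supseteq F$. If two nodes $(c,s)$ and $(c',s')$ of $F_0$ have the same type, then $cs'\in K$ and
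$$(c,s)\ \overset{\text{(R2)}}{\equiv}\ (c,s')\ \overset{\text{(R1)}}{\equiv}\ (c',s').$$
So the nodes of $F_0$ of type $\tau$ lie in a single class $h(\tau)$, and $h$ sends every typed production to a production of $H(K)$. If a node $(c',s')$ of $F_0$ has label $S$, pairing it with a root shows that $s'\in F$, and (R1) gives $(c',s')\equiv(\lambda,s')$. So $h$ sends every type with label $S$ to the axiom.

Applying $h$ to the types of the nodes of any skeleton of $G$ therefore gives a derivation tree of $H(K)$ with that skeleton. □

**Theorem 1.** *Let $G$ be W-TSDL. On every text for $G$ and for all large $i$, we have $Sk(H(K_i))=Sk(G)$ and hence $L(H(K_i))=L(G)$. The learner that starts with $H(K_1)$, and replaces its grammar by $H(K_i)$ only when that grammar fails to generate the $i$th skeleton, identifies $G$ in the limit.*

*Proof.* Eventually $F\subseteq K_i$, and the two lemmas give the first assertion. A replacement made from then on is the last one, so the learner has a final grammar. This grammar generates the sample it was built from and every later term of the text, so it generates all of $Sk(G)$. By Lemma 1 it generates no other skeleton. □

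*Example 2.* The grammar obtained in [SN98] for $\{a^ib^{2i}:i\geq1\}$ is
$$S\to aA\mid aC,\qquad A\to Bb,\qquad B\to Sb,\qquad C\to Db,\qquad D\to b.$$
It is terminal complete, and the skeleton of $a^2b^4$ uses every production, so this skeleton alone can serve as $F_0$. Its only repeated label is $S$. Hence $F$ consists of the skeletons of $ab^2$, $a^2b^4$ and $a^3b^6$.

*Remark 1.* Lemma 2 of [SN98] asserts that some sample yields a grammar isomorphic to $G$. For a terminal complete TSDL grammar, our $F$ is such a sample. Indeed, types then correspond to labels. A node of $cs'\in F$ is related to a node of $F_0$ by (R1) if it lies in $s'$, and by (R2) otherwise, because $ter(s)=ter(s')$. So $h$ maps onto the classes of $H(F)$, and the renaming of Lemma 1 is its inverse.

Without terminal completeness the assertion fails under both readings. For $S\to aA$, $A\to b\mid e$, the only sample containing all the terminals yields three classes.

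*Remark 2.* The replacement rule in Theorem 1, which is that of [CE07], is needed only to make the grammar itself stabilize. Without it the grammars may grow forever. Take $S\to aS\mid a$ and a sample whose skeletons have length at most $m$. If the skeleton of length $3m$ is added, its nodes with contexts of lengths $m,\dots,2m-1$ form $m$ singleton classes. A text can do this infinitely often.

### 4.2 Complexity analysis

The relation $\equiv$ is found by comparing all pairs of nodes and taking connected components. Testing whether a grammar generates a skeleton is a membership test for a finite automaton. So each update takes polynomial time.

There are at most $t=|N|\,2^{|\Sigma|}$ types and $p=|P|\,2^{|\Sigma|}$ typed productions. In a shortest skeleton exhibiting a given typed production, no type repeats above that step and none repeats below it, since the part between two equal types could be cut out. Hence $F_0$ can be taken to consist of at most $p$ skeletons of length at most $2t$. Then $F$ has at most $(2pt)^2$ skeletons of length at most $4t$. For fixed $\Sigma$, this is polynomial in the size of $G$.

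## 5 Scope of the method and of the printed definition

### 5.1 Necessity of the word-by-word condition

We show that Theorem 1 accounts for every set of target skeletons that the algorithm recovers.

**Proposition 1.** *Let $G$ be strongly backward deterministic. Suppose that on some text for $G$ we have $Sk(H(K_i))=Sk(G)$ for all large $i$. Then $Sk(G)=Sk(G')$ for some W-TSDL grammar $G'$.*

*Proof.* Let $Con(A)=\{c : S\Rightarrow^* cA\}$, which is nonempty. Strong backward determinism gives
$$Con(A)=\{c : cs\in Sk(G)\}\tag{1}$$
for every $s\in Sk(A)$. Hence $Con(A)=\{c : c\gamma\in Con(B)\}$ for every production $A\to\gamma B$. Form $G'$ by identifying the symbols that have equal sets $Con$. By induction on $|s|$, equation (1) still holds whenever the class of $A$ derives $s$ in $G'$.

Taking $A=S$ and $c=\lambda$ gives $Sk(G')\subseteq Sk(G)$, and the converse inclusion is clear. Also by (1), a skeleton derived from any symbol of $G'$ is a suffix of a member of $Sk(G)$, so it is determined by its result. In turn it determines, by (1), the symbol that derives it. Thus $G'$ is strongly backward deterministic.

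Now let $X\to\gamma Y$ and $X\to\gamma Z$ be productions of $G'$, and let $s\in Sk(Y)$ and $s'\in Sk(Z)$ satisfy $ter(s)=ter(s')$. Choose a context $c$ of $X$ in $G'$, so that $c\gamma s$ and $c\gamma s'$ lie in $Sk(G)$. If $ds\in Sk(G)$, then for large $i$ we have
$$(d,s)\equiv(c\gamma,s)\equiv(c\gamma,s')$$
in $K_i$, and so $ds'\in Sk(H(K_i))=Sk(G)$. The same holds with $s$ and $s'$ interchanged. By (1), $Y=Z$. □

### 5.2 Identification under the union condition

Let $k=2^{|\Sigma|}$. Let $\mathcal C$ be the class of grammars in which

- distinct productions have distinct right-hand sides, and
- for each $A$ and $\gamma$ there are at most $k$ productions $A\to\gamma B$.

The first property follows from strong backward determinism, and the second from either (U) or (W). So $\mathcal C$ contains the TSDL grammars under both readings. Membership in $\mathcal C$ is decidable. In a grammar of $\mathcal C$, each skeleton is derived from at most one symbol, by induction on its length.

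For $G\in\mathcal C$ with $n$ auxiliary symbols, let $T(G)$ be the set of skeletons of $G$ of length at most $n+nk^n$.

**Lemma 3.** *If $G,G'\in\mathcal C$ and $T(G)\subseteq Sk(G')$, then $Sk(G)\subseteq Sk(G')$.*

*Proof.* For each symbol $A$ of $G$, choose $c_A$ with $S\Rightarrow^*c_AA$ and $|c_A|<n$, taking $c_S=\lambda$. It suffices to show that $c_As\in Sk(G')$ for all $A$ and all $s\in Sk(A)$.

Take a counterexample with $|s|$ least. Since $c_As\notin T(G)$, the skeleton $s$ has more than $nk^n$ proper nonempty suffixes. Each such suffix $x$ is derived from a unique symbol $B$ of $G$, and $c_Bx\in Sk(G')$ by minimality. So $x$ is derived from a unique symbol $B'$ of $G'$, and the axiom of $G'$ derives $c_BB'$. For each $B$ this leaves at most $k^n$ possibilities for $B'$.

Two of these suffixes, $x$ and $vx$ with $v\neq\lambda$, therefore have the same pair $(B,B')$. They can replace each other in the derivation trees of either grammar. Write $s=uvx$. Replacement in $G$ gives $ux\in Sk(A)$, and minimality gives $c_Aux\in Sk(G')$. Replacement in $G'$ then gives $c_Auvx\in Sk(G')$, a contradiction. □

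The passage from such finite sets to a learner is the standard enumeration argument of [An80]; see also [KY97].

**Theorem 2.** *There is an algorithm that identifies every grammar of $\mathcal C$ in the limit from skeletons. In particular, it identifies every U-TSDL grammar.*

*Proof.* Enumerate $\mathcal C$, up to renaming of symbols, as $G_1,G_2,\dots$. At stage $i$, output the first $G_j$ with $j\leq i$ such that
$$T(G_j)\subseteq K_i\subseteq Sk(G_j),$$
or $G_1$ if there is none. This test is decidable.

Let $G$ be the target, and let $m$ be least with $Sk(G_m)=Sk(G)$. Then $G_m$ passes the test at all large stages. If some $G_j$ passes it infinitely often, then $Sk(G)\subseteq Sk(G_j)$ and $T(G_j)\subseteq Sk(G)$. Lemma 3 gives $Sk(G_j)=Sk(G)$, so $j\geq m$. Hence the outputs are eventually $G_m$. □

## 6 Conclusions and future work

The convergence of the algorithm of Sempere and Nagaraja rests on two facts. Equivalent nodes have the same label, and after one round of exchanges the nodes of a covering sample that have the same type are equivalent.

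The first fact needs the word-by-word reading of the definition. Under the printed reading the algorithm can fail, although the class remains identifiable. Our learner for that class is enumerative, and we claim no efficiency for it. We leave open whether the U-TSDL grammars over a fixed alphabet can be identified with polynomial time and data.
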